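\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}

\title[A width condition in place of the Krein condition]{Levenshtein-type bounds for $(a,b)$-avoiding spherical codes: a width condition in place of the Krein condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Boyvalenkov, Cherkashin, Dragnev, and Grabner obtained bounds of degrees $2k+3$ and $2k+4$ for spherical codes whose inner products avoid an interval $(a,b)$, assuming Krein-type conditions that guarantee nonnegative Gegenbauer coefficients. We prove this positivity, in every dimension and degree, from a single inequality on the width $b-a$ with an absolute constant. We keep the assumptions that the signed measure is positive definite, that the maximal inner product lies in the range attached to $k$, and that the gap contains a Levenshtein node. In the bulk of the range of nodes, the inequality holds once the gap is shortened by a fraction $O(k^{-1/2})$ of its length, uniformly in the dimension. Without any shortening, positivity can fail. Under the usual node-location and integrality assumptions, the same inequality yields the universal lower bound for all absolutely monotone potentials. We also express the cardinality bound in closed form through a cross-ratio.
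\end{abstract}

\maketitle

\section{Introduction}

The linear programming method~\cite{DGS,Y1992} bounds the size and the energy of spherical codes by means of polynomials with nonnegative Gegenbauer coefficients. In the classical constructions of Levenshtein~\cite{Lev98}, of Cohn and Kumar~\cite{CK}, and of Boyvalenkov, Dragnev, Hardin, Saff, and Stoyanova~\cite{BDHSS16}, this positivity comes from writing the polynomial as a sum of products of positive definite factors.

Positivity becomes the main difficulty when some inner products are forbidden. For codes with inner products in a prescribed interval, it was derived in~\cite{BDHSS19} from a strengthened Krein condition that was checked numerically. For several remarkable codes it was verified by direct expansion in~\cite{BCD}. Polynomials in which Levenshtein's double zeros are split into pairs of simple zeros were also used in Hamming spaces~\cite{BDS}.

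Let $n\ge2$ and $-1<a<b<s<1$. Denote by $\mathcal A(n,s;a,b)$ the largest size of a code on $\mathbb S^{n-1}$ with inner products in $[-1,a]\cup[b,s]$. Boyvalenkov, Cherkashin, Dragnev, and Grabner~\cite{BCDG} found the stationary polynomials
\[
 f(t)=(1+t)^\eps(t-a)(t-b)(t-s)A(t)^2,\qquad \deg A=k,\quad \eps\in\{0,1\},
\]
for this problem. Their main result~\cite[Theorems 6.5 and 6.11]{BCDG} is the bound $\mathcal A(n,s;a,b)\le f(1)/f_0$. It assumes the $(a,b)$-Krein condition, which is the positive definiteness of $k+1$ polynomials of which $f$ is a positive combination. Their energy bound~\cite[Theorems 7.10 and 7.11]{BCDG} assumes in addition that $a\le0$ and that about $k^2/2$ further products are positive definite. They illustrate the framework with three examples and leave the general positivity question open.

We prove the positivity in a range of parameters that is uniform in $n$ and $k$. Call $(a,b,s)$ \emph{admissible} if the signed measure of~\cite{BCDG} is positive definite up to degree $k$, the number $s$ lies in the range attached to $k$, and the gap contains a Levenshtein node (Definition~\ref{def:adm}). None of these requirements concerns Gegenbauer coefficients. Theorem~\ref{thm:main} gives an absolute constant $c>0$ such that, for every admissible triple with
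\begin{equation}\label{W}
 b-a\le c\,\frac{T(a,b)^2}{T(a,a)\,T(b,b)}\,\min\{s-b,\ a-e^-\},
\end{equation}
all Gegenbauer coefficients of $f$ are strictly positive. Here $T$ is Levenshtein's kernel of degree $k+1$, and $e^-$ is an explicit number marking the left end of the range where the underlying Jacobi polynomials oscillate. The cardinality bound follows. So does the energy bound for all absolutely monotone potentials, if the zeros of $A$ exceed $-1$ and $f(1)/f_0$ is an integer (Theorem~\ref{thm:energy}).

For large $k$, condition~\eqref{W} costs very little. Take any gap in the bulk of the range of nodes for which the signed measure is positive definite up to degree $k$, as~\cite{BCDG} requires in any case. After shortening it by a fraction $O(k^{-1/2})$ of its length, \eqref{W} holds for every admissible $s$ (Corollary~\ref{cor:bulk}). Some loss is unavoidable, since there are admissible triples in the bulk for which $f$ is not positive definite (Subsection~\ref{ex:fail}).

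The constant $c$ is effective, but we have not computed it, so for a given small $k$ direct expansion remains the better test. Condition~\eqref{W} holds in cases where the Krein condition fails, but we do not claim that it covers every case where that condition holds. Nor do we compare with polynomials of higher degree; for unrestricted codes, their exact asymptotic rate was determined by Salmon~\cite{Sal}.

Our proof does not factor $f$. It expands $f$ in differences of products of consecutive Jacobi polynomials. These differences are positive definite and increase with the degree, up to a factor of $2$. Some coefficients of the expansion may be negative, but under~\eqref{W} those near the top degree are nonnegative and outweigh them.

Section 2 fixes the setting, and Section 3 proves the monotonicity of the differences. Section 4 contains the expansion and a closed formula for $f(1)/f_0$. Section 5 supplies the estimates. The cardinality and energy bounds are proved in Sections 6 and 7, and Section 8 gives examples.

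\section{Linear programming setting}

Let $\mu_n$ be the probability measure on $[-1,1]$ with density proportional to $(1-t^2)^{(n-3)/2}$. Let $P_i$ be its orthogonal polynomials, with $P_i(1)=1$ and $\int P_i^2\,d\mu_n=1/r_i$. For a polynomial $g=\sum g_iP_i$ we write $g\succeq0$ if all $g_i\ge0$, and $g\preceq\tilde g$ if $\tilde g-g\succeq0$. Products of polynomials $\succeq0$ are $\succeq0$.

We use the two standard bounds~\cite{DGS,Y1992}; see also~\cite[Theorems 3.1 and 3.4]{BCD}. Let $g\succeq0$. If $g_0>0$ and $g\le0$ on $[-1,a]\cup[b,s]$, then
\begin{equation}\label{LP1}
 \mathcal A(n,s;a,b)\le g(1)/g_0,
\end{equation}
and if $g_1,\dots,g_m>0$, an attaining code is a spherical $m$-design. If instead $g\le h$ on $[-1,1)\setminus(a,b)$, then
\begin{equation}\label{LP2}
 \mathcal E_h(n,N;a,b)\ge N^2g_0-Ng(1).
\end{equation}
Here $\mathcal E_h(n,N;a,b)$ is the infimum of $\sum_{x\ne y}h(\langle x,y\rangle)$ over $N$-point codes with no inner product in $(a,b)$.

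Fix $k\ge0$ and $\eps\in\{0,1\}$, and put
\[
 d=k+1,\qquad m=2k+3+\eps,\qquad q=n-2+\eps,\qquad z_l=2l+q.
\]
Let $p_l$ be the orthonormal polynomials, with positive leading coefficients, of $d\chi=(1-t)(1+t)^\eps d\mu_n$. They satisfy $tp_l=\beta_{l+1}p_{l+1}+\alpha_lp_l+\beta_lp_{l-1}$, where $\alpha_0=-(1-\eps)/n$, $\beta_0=0$, and
\begin{equation}\label{rec}
 \alpha_l=-\frac{(1-\eps)q}{z_lz_{l+1}},\qquad
 \beta_l^2=\frac{l(l+q)}{z_l^2-\eps}\qquad(l\ge1).
\end{equation}
Both sequences are nondecreasing. Let $t_l$ be the largest zero of $p_l$, and set
\[
 T_l(x,y)=\sum_{j=0}^lp_j(x)p_j(y),\qquad
 e_l^\pm=-\frac{(1-\eps)q}{z_l^2}\pm2\beta_l\sqrt{1-z_l^{-2}}\quad(l\ge1).
\]
We abbreviate $T=T_d$, $B=\beta_{d+1}$, $z=z_{d+1}$, and $e^\pm=e^\pm_{d+1}$. This defines all terms in~\eqref{W}.

\begin{definition}\label{def:adm}
Let $d\nu=(t-a)(t-b)\,d\chi$. The triple $(a,b,s)$ is \emph{admissible} if
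\begin{itemize}
 \item[(H1)] $\int g^2\,d\nu>0$ for every nonzero polynomial $g$ of degree at most $k$;
 \item[(H2)] the monic orthogonal polynomials $R_0,\dots,R_{k+1}$ of $\nu$ satisfy $R_i(s)>0$ for $i\le k$ and $R_{k+1}(s)\le0$;
 \item[(H3)] $T(a,s)\,T(b,s)<0$.
\end{itemize}
\end{definition}

Condition (H1) is the first hypothesis of~\cite[Theorems 6.5 and 6.11]{BCDG}. Condition (H2) places $s$ between the largest zeros of $R_k$ and $R_{k+1}$, as in~\cite[Remarks 6.2 and 6.8]{BCDG}. Condition (H3) puts a double zero of Levenshtein's polynomial $(1+t)^\eps(t-s)T(t,s)^2$ in the gap. It takes the place of the hypothesis on the quadrature weights; see Remark~\ref{rem:converse}.

For an admissible triple put $\gamma_0=-R_{k+1}(s)/R_k(s)\ge0$. Let $A$ be the multiple of $(R_{k+1}+\gamma_0R_k)/(t-s)$ that has the same leading coefficient as $p_d$, and set
\[
 Q=(t-a)(t-b)(t-s)A,\qquad f=(1+t)^\eps QA.
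\]
Up to a positive factor, $f$ is the stationary polynomial of~\cite{BCDG}. By (H2) and interlacing, $s$ is the largest zero of $Q$. For the energy problem we also need
\[
 f^*=(1+t)^\eps\left(\frac{Q^2}{(t-s)^2}-\frac{Q^2}{(t-a)(t-b)}\right).
\]

\section{Differences of products of adjacent polynomials}

Write $\tilde p_l,\tilde\beta_l$ for $p_l,\beta_l$ in the case $\eps=1$. Put $E_l=\tilde p_l^{\,2}$ and $O_l=\tilde\beta_l\tilde p_l\tilde p_{l-1}$, with $E_{-1}=O_0=0$, so that $tE_l=O_l+O_{l+1}$. We use $\Delta$ for the backward difference in $l$.

\begin{lemma}\label{lem:convex}
For $l\ge1$ we have $0\preceq\Delta E_l\preceq\Delta E_{l+1}$ and $0\preceq\Delta O_l\preceq\Delta O_{l+1}$. Up to their degrees, $\Delta E_l$ has positive coefficients of even index and $\Delta O_l$ has positive coefficients of odd index.
\end{lemma}

\begin{proof}
Let $\lambda=n/2$. The polynomial $\tilde p_j$ is a positive multiple of the ultraspherical polynomial
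\begin{equation}\label{conn}
 C_j=C_j^{\lambda}=r_jP_j+r_{j-2}P_{j-2}+\cdots.
\end{equation}
We have $\int C_l^2\,d\mu_n=C_l(1)$ and $\int C_l^2(1-t^2)\,d\mu_n=\frac{n-1}{2l+n}C_l(1)$. Together with $tE_l=O_l+O_{l+1}$, this gives
\begin{equation}\label{means}
 \int E_l\,d\mu_n=\frac{2l+n}{n-1},\qquad \int tO_l\,d\mu_n=\frac l{n-1}.
\end{equation}

Let $\iota=0$ for $E_l$ and $\iota=1$ for $O_l$. By Dougall's linearization formula~\cite[(18.18.22)]{DLMF}, the coefficient of $C_{2i-\iota}$ in this polynomial equals, up to a positive factor independent of $l$,
\[
 u_l(i)=\prod_{r=0}^{i-1}\frac{(l-r)(l+2\lambda-\iota+r)}{(l+\lambda-1-r)(l+\lambda+1-\iota+r)}\quad(\iota\le i\le l),
 \qquad u_l(i)=0\quad(i>l).
\]
We claim that $\Delta u_l(i)\ge0$, and that the sequence $\Delta u_{l+1}(i)-\Delta u_l(i)$ is first nonpositive and then nonnegative as $i$ grows. For $n=2$ this is clear, since $u_l(i)=1$ for $i\le l$. For $n\ge3$ put $w(x)=x(x+\lambda-\iota)$. For $1\le i\le l$,
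\[
 \frac{u_{l-1}(i)}{u_l(i)}=\frac{1-w(i)/w(l)}{1-w(i)/w(l+\lambda-1)}\in[0,1),
 \qquad\text{whence}\qquad
 \frac{\Delta u_{l+1}(i)}{\Delta u_l(i)}=K_l\,\frac{w(l+\lambda-1)-w(i)}{w(l+1)-w(i)}
\]
with $K_l$ independent of $i$. The last ratio is monotone in $i$. It is less than $1$ at $i=1$, because
\[
 u_l(1)=1-\frac{(\lambda-1)(\lambda+1-\iota)}{(l+\lambda-1)(l+\lambda+1-\iota)}
\]
is strictly concave in $l\ge0$. This proves the claim.

By~\eqref{conn}, the coefficient of $r_jP_j$ in a polynomial of one parity is a tail sum of its coefficients in the basis $(C_i)$. This gives the assertions on first differences. For a second difference the full sum vanishes by~\eqref{means}, so the claim makes every tail sum nonnegative.
\end{proof}

For either value of $\eps$ define
\[
 \Phi_l=(1+t)^\eps p_l\,(\beta_{l+1}p_{l+1}-\beta_lp_{l-1})\quad(l\ge0),\qquad
 \Psi_l=(1+t)^\eps(p_l^2-p_{l-1}^2)\quad(l\ge1).
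\]

\begin{proposition}\label{prop:mono}
If $l\le l'$, then $0\preceq\Phi_l\preceq2\Phi_{l'}$ and $0\preceq\Psi_l\preceq2\Psi_{l'}$. All Gegenbauer coefficients of $\Phi_l$ up to its degree are positive. Moreover, $p_l\succeq0$.
\end{proposition}

\begin{proof}
For $\eps=1$ we have $\Phi_l=(1+t)\Delta O_{l+1}$ and $\Psi_l=(1+t)\Delta E_l$, so Lemma~\ref{lem:convex} and~\eqref{conn} apply.

Let $\eps=0$. Put $v_0=0$ and $v_l=l/(2l+n-2)$, a nondecreasing sequence in $[0,1/2]$. Then $\beta_l^2=v_l(1-v_l)$ and $\tilde\beta_l^2=v_l(1-v_{l+1})$. The contiguous relations for Jacobi polynomials read
\[
 p_l=\sqrt{1-v_{l+1}}\,\tilde p_l+\sqrt{v_l}\,\tilde p_{l-1},\qquad
 (1+t)\tilde p_l=\sqrt{v_{l+1}}\,p_{l+1}+\sqrt{1-v_{l+1}}\,p_l.
\]
In particular $p_l\succeq0$. With $\bar E_l=E_l/(2l+n)$, these relations give
\begin{align*}
 D_l&:=p_l^2-(1+t)E_{l-1}=(1-v_l)\Delta E_l-(1-2v_l)\bar E_l+\Delta O_l &&(l\ge1),\\
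 D_l'&:=(1+t)E_l-p_l^2=v_l\Delta E_l+(1-2v_l)\bar E_l+\Delta O_{l+1} &&(l\ge0),
\end{align*}
and
\[
 \Psi_l=D_l+D'_{l-1},\qquad \Phi_l=(1-v_{l+1})D_l'+v_lD_l.
\]

For $l\ge1$, \eqref{means} gives $E_0\preceq\frac n2\Delta E_l$, so $E_l\preceq(l+\frac n2)\Delta E_l$ by Lemma~\ref{lem:convex}. Hence $2\bar E_l\preceq\Delta E_l$ and $\bar E_{l-1}\preceq\bar E_l$. It follows that $D_l'$ increases with $l$, that $D'_l\succeq\bar E_l+\Delta O_{l+1}$, and that
\[
 \tfrac12\Delta E_l+\Delta O_l\preceq D_l\preceq\Delta E_l+\Delta O_l.
\]
Thus $0\preceq D_l\preceq2D_{l'}$. The assertions follow from the formulas for $\Psi_l$ and $\Phi_l$.
\end{proof}

\section{The stationary polynomial and its Jacobi matrix}

\subsection{The Jacobi matrix}

Describing positive quadratures by changing the last entries of a Jacobi matrix is classical; see Peherstorfer~\cite{Peh} and Xu~\cite{Xu}. We work out the case needed here.

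\begin{lemma}\label{lem:T}
If {\rm(H1)} holds, then $T(a,x)>0$ for all $x\in[a,b]$.
\end{lemma}

\begin{proof}
Otherwise $T(a,x)=0$ for some $x\in(a,b]$. Then $g(t)=T(t,x)/(t-a)$ is a polynomial of degree at most $k$ with $g(x)>0$. The reproducing property gives $\int g^2\,d\nu=(x-b)g(x)\le0$, a contradiction.
\end{proof}

From now on $(a,b,s)$ is admissible. The polynomial $Q$ has degree $d+2$ and is $\chi$-orthogonal to all polynomials of degree at most $d-2$. Hence there are unique real numbers $\gamma,\xi,\eta$ with
\[
 Q=(t-\xi)Z-\eta p_d,\qquad Z=Bp_{d+1}+\gamma p_d.
\]
Define polynomials $\psi_{d+1},\dots,\psi_0$ by
\[
 B\psi_{d+1}(x)=\eta-\gamma(x-\xi),\qquad \psi_d(x)=x-\xi,\qquad
 \beta_l\psi_{l-1}=(x-\alpha_l)\psi_l-\beta_{l+1}\psi_{l+1}\quad(1\le l\le d).
\]
Write $\psi(x)=(\psi_0(x),\dots,\psi_d(x))\in\mathbb R^{d+1}$, and put
\begin{equation}\label{Qx}
 Q_x(t)=B\bigl(\psi_d(x)p_{d+1}(t)-\psi_{d+1}(x)p_d(t)\bigr)=Q(t)-(t-x)Z(t).
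\end{equation}
If $Q(x)=0$, then $Q_x(x)=0$, so $\psi_l(x)=\varpi_xp_l(x)$ for some $\varpi_x$ and all $0\le l\le d+1$. For distinct zeros $x,x'$ of $Q$, the Christoffel--Darboux formula therefore gives
\begin{equation}\label{orth}
 Q_x(t)=\varpi_x(t-x)T(t,x),\qquad
 \langle\psi(x),\psi(x')\rangle=\varpi_x\varpi_{x'}T(x,x')=-\eta.
\end{equation}

\begin{lemma}\label{lem:J}
We have $\gamma\ge0$ and $\eta>0$.
\end{lemma}

\begin{proof}
Orthogonality with respect to $\chi$ gives $\int QA\,d\chi=\gamma$. Orthogonality with respect to $\nu$ shows that the same integral is a positive multiple of $\gamma_0$.

By Lemma~\ref{lem:T} and (H3), $T(a,b)T(a,s)T(b,s)<0$. Since $\varpi_x=0$ forces $x=\xi$, at most one of $\varpi_a,\varpi_b,\varpi_s$ vanishes, and so $\eta\ne0$ by~\eqref{orth}. Multiplying the three instances of~\eqref{orth} gives $\eta>0$.
\end{proof}

Thus $Q$ is a positive multiple of the characteristic polynomial of the Jacobi matrix $J$ with
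\[
 \text{diagonal }\ \alpha_0,\dots,\alpha_{d-1},\ \alpha_d-\gamma,\ \xi
 \qquad\text{and off-diagonal }\ \beta_1,\dots,\beta_d,\ \sqrt\eta.
\]
Up to positive factors, $p_1,\dots,p_d,Z$ are the characteristic polynomials of its proper leading blocks, and $\psi_d,\dots,\psi_0$ are those of its proper trailing blocks. Interlacing and Sylvester's criterion give the following facts.
\begin{itemize}
 \item[(J1)] $Z$ has a zero in $(a,b)$ and a zero in $(b,s)$. Since $\gamma\ge0$, it follows that $b<t_{d+1}$. Also $s>t_d$.
 \item[(J2)] For $l\le d$, the zeros of $\psi_l$ are real and less than $s$. If $\psi_j(x)>0$ for all $l\le j\le d$, they are less than $x$.
\end{itemize}

\begin{remark}\label{rem:converse}
Conversely, form $J$ from any $\gamma\ge0$, $\xi$, and $\eta>0$. Suppose that its largest eigenvalue is $s<1$, and let $a<b$ be consecutive eigenvalues in $(-1,s)$. The Gauss quadrature of $J$ has positive weights and, suitably scaled, agrees with $\chi$ through degree $2d$. This gives (H1). The two computations in Lemma~\ref{lem:J}, read backwards, give (H2) and (H3). So every such triple is admissible.

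Moreover, any positive quadrature for $\chi$ with $d+2$ nodes that is exact through degree $2d$ has a Jacobi matrix of this shape with $\eta>0$. Hence, given (H1) and (H2), condition (H3) holds whenever the quadrature of~\cite{BCDG} has positive weights and its free nodes lie in $(-1,1)$.
\end{remark}

\subsection{A closed formula for the bound}

Let $F_x(t)=(1+t)^\eps(t-x)T(t,x)^2$, and regard Levenshtein's function $L(x)=L_m(n,x)=F_x(1)/(F_x)_0$ as a rational function of $x$ with values in $\mathbb R\cup\{\infty\}$.

\begin{proposition}\label{prop:cross}
For an admissible triple, $N=f(1)/f_0$ is determined by
\begin{equation}\label{cross}
 \frac{(N-L(a))\,(L(s)-L(b))}{(N-L(b))\,(L(s)-L(a))}=\frac{(1-a)(s-b)}{(1-b)(s-a)}.
\end{equation}
\end{proposition}

\begin{proof}
Put $\Lambda(g)=2^\eps g(1)/\int(1+t)^\eps g\,d\mu_n$. By $\chi$-orthogonality, we may replace the factor $A(t)$ by $A(1)$ in the integral of $(1+t)^\eps QA$, and one factor $T(t,x)$ by $T(1,x)$ in the integral of $F_x$. Hence $N=\Lambda(Q)$ and $L(x)=\Lambda\bigl((t-x)T(t,x)\bigr)$.

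The map $x\mapsto\Lambda(Q_x)$ is fractional linear. It is nondegenerate, because the $Q_x$ span $\operatorname{span}\{p_d,p_{d+1}\}$, and the numerator of $\Lambda$ vanishes there only on multiples of $(1-t)T(t,1)$, for which the denominator is $1$. By~\eqref{orth} this map agrees with $L$ at $a,b,s$. By~\eqref{Qx} and $\int Z\,d\chi=0$, its value at $1$ is $N$. Such maps preserve cross-ratios.
\end{proof}

\subsection{The expansion}

Square brackets denote divided differences. Consider the functionals
\[
 \cL_1G=(s-a)(s-b)\,G[a,b,s],\qquad \cL_2G=(s-b)\bigl(G'(s)-G[a,b]\bigr).
\]
For $\cL\in\{\cL_1,\cL_2\}$ put
\[
 X_l=\cL(\psi_l^2),\qquad Y_l=\beta_l\,\cL(\psi_l\psi_{l-1}),\qquad
 S(\cL)=\sum_{l=0}^dX_l\Phi_l+\sum_{l=1}^dY_l\Psi_l.
\]
This is a squared-eigenfunction expansion of the kind familiar from the theory of the Toda lattice.

\begin{proposition}\label{prop:exp}
We have $(s-a)(s-b)f\succeq S(\cL_1)$ and $(s-b)f^*\succeq S(\cL_2)$.
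\end{proposition}

\begin{proof}
Here $p_l=p_l(t)$ and $\psi_l=\psi_l(x)$. Put $w_l=\beta_l(p_l\psi_{l-1}-p_{l-1}\psi_l)$ for $1\le l\le d+1$, and $w_0=Q(x)$. Then $w_{d+1}=Q_x(t)$, and the recurrences give $w_{l+1}-w_l=(t-x)p_l\psi_l$ for $1\le l\le d$. This also holds for $l=0$, since $w_1$ is linear in $t$ with slope $p_0\psi_0$ and equals $Q(x)$ at $t=x$.

Multiply by $(w_{l+1}+w_l)/(t-x)$, sum over $l$, and use~\eqref{Qx}:
\begin{multline*}
 \frac{Q(t)^2-Q(x)^2}{t-x}-2Q(t)Z(t)+(t-x)Z(t)^2
 =\sum_{l=0}^d\psi_l^2\,p_l(\beta_{l+1}p_{l+1}-\beta_lp_{l-1})\\
 +\sum_{l=1}^d\beta_l\psi_l\psi_{l-1}(p_l^2-p_{l-1}^2)-B\psi_{d+1}\psi_d\,p_d^2+p_0\psi_0Q(x).
\end{multline*}
Now apply $\cL$ in the variable $x$ and multiply by $(1+t)^\eps$. Since $\cL$ annihilates linear functions and $Q(x)^2/(t-x)$, the left side becomes $(s-a)(s-b)f$ or $(s-b)f^*$. The last two terms on the right contribute polynomials $\succeq0$. Indeed, $-\cL(B\psi_{d+1}\psi_d)=\gamma\cL(x^2)\ge0$, while $\cL_1(\psi_0Q)=0$ and $\cL_2(\psi_0Q)=(s-b)\psi_0(s)Q'(s)>0$.
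\end{proof}

\section{Estimates at the three fixed nodes}

In this section and in Theorem~\ref{thm:main}, the symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide absolute constants, which in particular do not depend on $c$. Put
\[
 \ell=(dz^2/n^2)^{1/3},\qquad \omega_l=\sqrt{(z_l-1)/(z_l+1)}\in(\tfrac12,1)\quad(l\ge1).
\]
Since $z=2d+n+\eps$, we have $d^{1/3}\le\ell\le2d\le z$. The number $\ell$ measures how far below $l=d$ the recurrence behaves like one with constant coefficients.

\subsection{The Jacobi polynomials}

Identities such as~\eqref{sonin} are a standard tool; compare~\cite{EMN}, where Jacobi polynomials are bounded through their Christoffel functions.

\begin{lemma}\label{lem:facts}
\begin{itemize}
 \item[(a)] For $l\ge1$, with all polynomials evaluated at $x$,
 \begin{equation}\label{sonin}
 (1-x^2)\sum_{j<l}p_j^2=\frac{z_l\beta_l}{4\omega_l}
 \Bigl[(x-e_l^-)(p_{l-1}-\omega_lp_l)^2+(e_l^+-x)(p_{l-1}+\omega_lp_l)^2\Bigr].
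 \end{equation}
 \item[(b)] We have $B^2\asymp d/z$, $\alpha_0\ge-1.2B$, $-\min\{1,4B\}\le e^-\le-1.9B$, and $3B\le e^+-e^-\le4B$.
 \item[(c)] If $d/2\le l\le d+1$, then $z_l\asymp z$, $\beta_l\asymp B$, and
 \[
 (B-\beta_l)+(\alpha_d-\alpha_{l-1})+|e^\pm-e_l^\pm|\lesssim(d+1-l)B/\ell^3.
 \]
 \item[(d)] We have $\alpha_d+2B-O(B/\ell^2)\le t_d<t_{d+1}\le e^+$.
 \item[(e)] If $e^-\le x\le e^+$, then $1-x^2\gtrsim d\ell^{-3}(x-e^-)/B$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The right side equals
\[
 \Sigma_l=\beta_l^2\bigl((z_l+1)p_{l-1}^2+(z_l-1)p_l^2\bigr)-\beta_l\bigl(z_lx+(1-\eps)q/z_l\bigr)p_lp_{l-1}.
\]
With $\Sigma_0=0$, the recurrence and~\eqref{rec} give
\[
 \Sigma_{l+1}-\Sigma_l=\bigl((z_l+3)\beta_{l+1}^2-(z_l-1)\beta_l^2+\alpha_l^2-x^2\bigr)p_l^2=(1-x^2)p_l^2.
\]

(b) By~\eqref{rec}, $\beta_l^2\asymp l/z_l$ and $B^2\ge(d+1)/(2z)\ge1/(n+3)$. Hence $q/z^2\le1/n\le1.2B$. Now use $z\ge4$ and the formula
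\begin{equation}\label{cos}
 e^\pm=\pm\cos\Bigl(\arcsin\frac qz\pm\arcsin\frac{1-\eps}z\Bigr).
\end{equation}

(c) By~\eqref{rec}, each relevant increment of $\beta_l^2$, $\alpha_{l-1}$, $q/z_l^2$, or $\sqrt{1-z_l^{-2}}$ is $O(n^2/z^3)$, and $n^2/z^3\asymp B^2/\ell^3$.

(d) The number $t_d$ is the largest eigenvalue of the Jacobi matrix of $\chi$ on the indices $0,\dots,d-1$. Restricting to the last $j=\lceil\ell/4\rceil$ indices gives $t_d\ge\alpha_{d-j}+2\beta_{d-j+1}\cos\frac\pi{j+1}$, and (c) applies. Likewise $t_{d+1}\le\alpha_d+2\beta_d\cos\frac\pi{d+2}\le e^+$.

(e) By~\eqref{cos}, $1-x\ge1-e^+\gtrsim n^2/z^2=d/\ell^3$. For $x\le0$ we have $1+x\ge(x-e^-)/|e^-|$, and for $x>0$ we have $1+x>1$. In both cases $1+x\ge(x-e^-)/(4B)$.
\end{proof}

\subsection{The endpoints of the gap}

For the rest of the section assume~\eqref{W} with $c\le1/2$. Put
\[
 \delta=b-a,\qquad \tau=\frac\delta{s-b}\le c,\qquad \Gamma=1+\frac\gamma B,\qquad
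 \sigma=\Gamma(s-b),\qquad \zeta=\sqrt{c\tau}\,\sigma\le c\sigma.
\]
Also put $U_l=\psi_{l-1}-\omega_l\psi_l$ and $W_l=\psi_{l-1}+\omega_l\psi_l$.

\begin{lemma}\label{lem:small}
Let $x\in\{a,b\}$.
\begin{itemize}
 \item[(a)] We have $\|\psi(x)\|^2\lesssim\ell^3\zeta^2$ and $|U_{d+1}(x)|\lesssim\zeta$.
 \item[(b)] Let $0\le i\le\min\{d,d/2+1\}$, and suppose that $\psi_j(x)\le0$ for some $j$ with $d-i\le j\le d$. Then
 \[
 |\psi_{d-i}(x)|+|\psi_{d-i+1}(x)|\lesssim(i+1)\zeta.
 \]
\end{itemize}
\end{lemma}

\begin{proof}
By~\eqref{W}, (J1), and Lemma~\ref{lem:facts}(d), we have $e^-<a<b<e^+$. Put
\[
 \kappa=\frac{T(a,b)}{\sqrt{T(a,a)T(b,b)}},\qquad M=\frac{\Gamma\delta}{\kappa}.
\]
Since $s>t_d\ge\alpha_0$, Lemma~\ref{lem:facts}(b) gives $s-e^-\ge0.7B$. So the larger of $s-b$ and $a-e^-$ is $\gtrsim B$, and~\eqref{W} yields
\begin{equation}\label{M}
 M^2\le c\,\Gamma^2\delta\min\{s-b,a-e^-\}\lesssim\zeta^2\,\frac{a-e^-}B\lesssim\zeta^2.
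\end{equation}

Let $y\in(a,b)$ be a zero of $Z$, and let $\mathbf v=(p_l(y)/p_d(y))_{l=0}^d$. Since $p_{d+1}(y)/p_d(y)=-\gamma/B$, formula~\eqref{sonin} gives $(1-y^2)\|\mathbf v\|^2\lesssim d\,\Gamma^2$. By~\eqref{Qx} and~\eqref{orth}, for both $x=a$ and $x=b$,
\[
 \kappa\,\|\psi(a)\|\,\|\psi(b)\|=\eta=(x-y)\langle\psi(x),\mathbf v\rangle\le\delta\,\|\psi(x)\|\,\|\mathbf v\|.
\]
So both norms are at most $\delta\|\mathbf v\|/\kappa$. Also $1-x^2\asymp1-y^2$, since $\delta\le\frac12\min\{1-b,1+a\}$. Therefore
\begin{equation}\label{norm}
 (1-x^2)\|\psi(x)\|^2\lesssim dM^2.
\end{equation}
With Lemma~\ref{lem:facts}(e) and~\eqref{M}, this gives the first claim of (a).

Since $\psi_l(x)=\varpi_xp_l(x)$, we may insert~\eqref{norm} into~\eqref{sonin}. Using Lemma~\ref{lem:facts}(c) to replace $e_l^\pm$ by $e^\pm$, we obtain
\begin{equation}\label{UW}
 (x-e^-)U_l^2+(e^+-x)W_l^2\lesssim BM^2+\frac{(d+1-l)B}{\ell^3}(\psi_l^2+\psi_{l-1}^2),
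 \qquad d/2\le l\le d+1.
\end{equation}
The case $l=d+1$ and~\eqref{M} give the second claim of (a).

For (b), sum~\eqref{UW} over $d-i<l\le d+1$. By (a), the total is $\lesssim(i+1)B\zeta^2$. There are two cases.

Suppose that $x-e^-\ge B$. Then $\sum|U_l|\lesssim(i+1)\zeta$ by the Cauchy--Schwarz inequality. Take the largest $j\le d$ with $\psi_j(x)\le0$. Then $\psi_{j+1}(x)>0$; for $j=d$ this follows from $B\psi_{d+1}=\eta-\gamma\psi_d$. Hence $|\psi_j|+|\psi_{j+1}|\le2|U_{j+1}|$, and we descend using $|\psi_{l-1}|\le|\psi_l|+|U_l|$.

Otherwise $e^+-x\ge B$. Then $\sum|W_l|\lesssim(i+1)\zeta$ and $|W_{d+1}|\lesssim\zeta$. With (a) this gives $|\psi_d|+|\psi_{d+1}|\lesssim\zeta$, and we descend using $|\psi_{l-1}|\le|\psi_l|+|W_l|$.
\end{proof}

\subsection{The largest node}

\begin{lemma}\label{lem:large}
There is an absolute constant $c_1\in(0,1/4]$ with the following property. Put $I=\min\{d,\max\{2,\lfloor c_1\ell\rfloor\}\}$. If $c$ is below a suitable absolute constant, then
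\[
 \psi_{d-i}(s)\gtrsim i\sigma\quad(1\le i\le I),\qquad s-\alpha_d+\gamma\gtrsim\sigma.
\]
\end{lemma}

\begin{proof}
Here $\psi_l=\psi_l(s)$, which is positive for $l\le d$. The function $U_{d+1}$ is linear with slope $1+\omega_{d+1}\gamma/B\ge\Gamma/2$. Hence, by Lemma~\ref{lem:small}(a),
\[
 U:=U_{d+1}(s)\ge\sigma/2-O(c\sigma)\ge\sigma/4
\]
for small $c$. In particular $\psi_{d+1}<2\psi_d$.

We first show that $s\le3B$. If $s\ge2B$, the recurrence shows that $p_l(s)$ is nondecreasing for $l\le d$. Then $s\psi_d\le B\psi_{d+1}+\beta_d\psi_{d-1}\le3B\psi_d$, as required.

Next, $\beta_l\psi_l\le(s-\alpha_{l-1})\psi_{l-1}$, so $\psi_l\lesssim\psi_{l-1}$ for $d/2\le l\le d$. Moreover, $-B\psi_{d+1}=\beta_d\psi_{d-1}-(s-\alpha_d)\psi_d\lesssim B\psi_{d-1}$. Hence $U\lesssim\psi_{d-1}$, and the first claim follows for $i\le2$.

The identity $\beta_d\psi_{d-1}=(s-\alpha_d+\gamma)\psi_d-\eta$ gives $s-\alpha_d+\gamma\gtrsim B$. This quantity is also at least $\gamma-1.2B$. So it is $\gtrsim B\Gamma\gtrsim\sigma$, which is the second claim.

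Finally, let $1\le i\le\ell/4$ and $\psi_*=\max_{d-i\le l\le d}\psi_l$. For $d-i<l\le d$, summing the recurrence gives
\[
 \beta_l(\psi_{l-1}-\psi_l)=B(\psi_d-\psi_{d+1})+\sum_{j=l}^d(s-\alpha_j-\beta_j-\beta_{j+1})\psi_j.
\]
Here $\psi_d-\psi_{d+1}\ge U-O(\psi_d/z)$. Each factor $s-\alpha_j-\beta_j-\beta_{j+1}$ is at least $-O(B/\ell^2)$, by (J1) and Lemma~\ref{lem:facts}(d). Thus
\[
 \psi_{l-1}-\psi_l\ge U-K\psi_*/\ell
\]
with an absolute constant $K\ge2$. Let $c_1=1/(2K)$ and $i\le c_1\ell$. Summing from the index of the maximum gives $\psi_{d-i}\ge\psi_*/2$. Summing from $d$ gives $\psi_{d-i}\ge iU-\psi_*/2$. Adding these, we get $\psi_{d-i}\ge iU/2$.
\end{proof}

\section{The linear programming bound for maximal $(a,b)$-avoiding codes}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $k\ge0$, $\eps\in\{0,1\}$, and let $(a,b,s)$ be an admissible triple satisfying~\eqref{W}. Then $f_i>0$ for $0\le i\le m=2k+3+\eps$, and $f^*\succeq0$. Consequently,
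\[
 \mathcal A(n,s;a,b)\le N=\frac{f(1)}{f_0},
\]
where $N$ is given by~\eqref{cross}. Every code attaining this bound is a spherical $m$-design.
\end{theorem}

\begin{proof}
Let $\cL\in\{\cL_1,\cL_2\}$. Note that $X_d=\cL(x^2)>0$ and $\deg\Phi_d=m$. By Propositions~\ref{prop:mono} and~\ref{prop:exp} and by~\eqref{LP1}, it suffices to prove that $S(\cL)\succeq\frac12X_d\Phi_d$.

\emph{Step 1: two properties of $\cL$.} Let $G$ have positive leading coefficient and only real zeros, all less than $s$. If the zeros are less than $a$, then $G$ is convex on $[a,s]$, so $\cL G\ge0$. In every case,
\begin{equation}\label{LG}
 \cL G\ge G(s)-\frac2\tau\bigl(|G(a)|+|G(b)|\bigr).
\end{equation}
For $\cL_1$ this follows from $\cL_1G=G(s)-(1+1/\tau)G(b)+G(a)/\tau$. For $\cL_2$ it follows from $(s-b)G'(s)\ge G(s)-|G(b)|$. The latter holds because $G'(s)/G(s)\ge1/(s-b)$ if $G$ has a zero in $[b,s)$, and by convexity otherwise.

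\emph{Step 2: the top coefficients are nonnegative.} Call $X_l$ for $d-I\le l\le d$, and $Y_l$ for $d-I<l\le d$, the \emph{top coefficients}.

Let $l=d-i$. Consider $G=\psi_l^2$ with $1\le i\le I$, or $G=\psi_l\psi_{l+1}$ with $2\le i\le I$. If $\psi_l(a),\dots,\psi_d(a)$ are all positive, then $\cL G\ge0$ by (J2) and Step 1. Otherwise, Lemmas~\ref{lem:small}(b) and~\ref{lem:large} give, for each factor $\psi_j$ of $G$,
\[
 |\psi_j(a)|\lesssim\sqrt{c\tau}\,\psi_j(s).
\]
The same estimate holds at $b$. If one of $\psi_l(b),\dots,\psi_d(b)$ is nonpositive, it follows from the same lemmas. If not, the zeros of $\psi_j$ are less than $b$. Let $a_1$ be the larger of $a$ and the largest zero of $\psi_j$. Convexity on $[a_1,s]$ gives
\[
 0<\psi_j(b)\le\psi_j(a_1)+\frac{b-a_1}{s-a_1}\,\psi_j(s)\le|\psi_j(a)|+\tau\psi_j(s),
\]
and $\tau\le\sqrt{c\tau}$. Now~\eqref{LG} gives $\cL G\ge(1-O(c))G(s)\ge0$ for small $c$.

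It remains to treat $Y_d=\cL G$, where $G=(x-\alpha_d+\gamma)(x-\xi)^2-\eta(x-\xi)$. Here
\[
 G[b,s,s]\ge G[a,b,s]=(s-\alpha_d+\gamma)+\psi_d(a)+\psi_d(b).
\]
The first term is $\gtrsim\sigma$ by Lemma~\ref{lem:large}. The other two are at least $-O(c\sigma)$, by Lemma~\ref{lem:small}(b) with $i=0$. So $\cL_1G\ge0$ for small $c$. Since $G'(s)-G[a,b]=(s-a)G[a,b,s]+(s-b)G[b,s,s]$, also $\cL_2G\ge0$.

\emph{Step 3: the top coefficients outweigh the others.} If $I=d$, there are no others. So let $I<d$; then $I\ge2$ and $I\gtrsim\ell$. By Lemmas~\ref{lem:large} and~\ref{lem:small}(a),
\[
 \sum_{l=d-I}^d\psi_l(s)^2\gtrsim\ell^3\sigma^2,\qquad
 \sum_{l=d-I+1}^d\frac{\beta_l}B\,\psi_l(s)\psi_{l-1}(s)\gtrsim\ell^3\sigma^2,\qquad
 \frac{\|\psi(a)\|^2+\|\psi(b)\|^2}\tau\lesssim c\,\ell^3\sigma^2.
\]
By~\eqref{LG}, for small $c$ the top $X_l$ sum to $\gtrsim\ell^3\sigma^2$, while the absolute values of the negative $X_l$ sum to $O(c\ell^3\sigma^2)$. The same holds for the numbers $Y_l/B$. Choose $c$ so that in both cases the first sum is at least four times the second.

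Every negative coefficient has a smaller index than every top coefficient of the same kind. By Proposition~\ref{prop:mono}, half of the top terms therefore dominates the negative terms in the order $\preceq$. Hence $S(\cL)\succeq\frac12X_d\Phi_d$.
\end{proof}

Away from the extreme nodes, condition~\eqref{W} is asymptotically no stronger than (H1).

\begin{corollary}\label{cor:bulk}
For every $\theta\in(0,1)$ there is a constant $K_\theta>0$ with the following property. Let $n\ge2$, $\eps\in\{0,1\}$, and $k>K_\theta^2$. Let $(a',b')\subset[-\theta t_{k+2},\theta t_{k+2}]$ be an interval satisfying {\rm(H1)}. Then every admissible triple $(a,b,s)$ with
\[
 (a,b)\subset(a',b'),\qquad b-a\le\Bigl(1-\frac{K_\theta}{\sqrt k}\Bigr)(b'-a')
\]
satisfies~\eqref{W}, and hence the conclusions of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Implied constants may now depend on $\theta$. By~\eqref{rec} and Lemma~\ref{lem:facts}, the numbers $t_d$, $t_{d+1}$, $e^+$, $-e^-$ all equal $(2+o(1))B$ as $k\to\infty$, uniformly in $n$. So for large $k$ and $x\in[a',b']$ we have $1-x^2\asymp1$, and each of $x-e^-$, $e^+-x$, $s-x$ is $\gtrsim B$.

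Put $V(x)=(p_d(x),p_{d+1}(x))$. Then~\eqref{sonin} gives $T(x,x)\asymp d\,|V(x)|^2$. By the Christoffel--Darboux formula, $V(x)$ turns with angular speed $T(x,x)/(B|V(x)|^2)\asymp d/B$. If it turns by $\vartheta$ over $[a,b]$, the same formula gives
\[
 (b-a)T(a,b)=B\,|V(a)|\,|V(b)|\sin\vartheta.
\]
By Lemma~\ref{lem:T}, it turns by some $\vartheta'<\pi$ over $[a',b']$. Hence $b-a\lesssim B/d$, and
\[
 \frac{T(a,b)}{\sqrt{T(a,a)T(b,b)}}\asymp\frac{\sin\vartheta}\vartheta\ge1-\frac\vartheta\pi
 \ge\frac{\vartheta'-\vartheta}{\vartheta'}\gtrsim\frac{K_\theta}{\sqrt k}.
\]
The right side of~\eqref{W} is therefore $\gtrsim cK_\theta^2B/k$. This exceeds $b-a$ when $K_\theta$ is large.
\end{proof}

\begin{remark}
The criterion of~\cite[Theorem 8.1(b)]{BCDG} for improving the bound by polynomials of higher degree assumes that all $f_i$ are strictly positive. Theorem~\ref{thm:main} supplies this hypothesis as well.
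\end{remark}

\section{Universal lower bounds for energy}

Suppose that the zeros of $A$ exceed $-1$. The interpolatory quadrature
\begin{equation}\label{quad}
 g_0=\sum_x\rho_x\,g(x)
\end{equation}
at the zeros of $(1-t)(1+t)^\eps Q$ is exact through degree $m$, by the orthogonality of $Q$. It is the quadrature of~\cite[Section 5]{BCDG}, and applying it to $f$ gives $\rho_1=f_0/f(1)$.

We use the following result of Cohn and Kumar~\cite[Theorem 3.1]{CK}. Let $\pi_0,\pi_1,\dots$ be the monic orthogonal polynomials of a positive measure, and let $x_1<\dots<x_j$ be the zeros of $\pi_j$. Then for $r<j$, the product $\prod_{i\le r}(t-x_i)$ is a nonnegative combination of $\pi_0,\dots,\pi_r$.

\begin{theorem}\label{thm:energy}
Let $(a,b,s)$ be admissible, let the zeros of $A$ exceed $-1$, and let $N=f(1)/f_0$ be an integer at least $2$. Assume~\eqref{W} with the constant of Theorem~\ref{thm:main} or, more generally, that $f\succeq0$ and $f^*\succeq0$. Then for every $h$ that is absolutely monotone on $[-1,1)$,
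\[
 \mathcal E_h(n,N;a,b)\ge N^2\sum_{x\ne1}\rho_x\,h(x).
\]
\end{theorem}

\begin{proof}
Put $\tilde h=h$ if $\eps=0$, and $\tilde h(t)=h[-1,t]$ if $\eps=1$. All divided differences of $\tilde h$ are nonnegative. Let $g$ be the monic multiple of $(t-a)(t-b)A^2$. Let $H$ and $\hat H$ be the Hermite interpolants of $\tilde h$ at the zeros of $(t-s)^2g$ and of $(t-a)(t-b)g$, respectively.

Let $x_1<\dots<x_{d+2}=s$ be the zeros of $Q$. The nodes of $\hat H$ are $x_1,x_1,\dots,x_{d+1},x_{d+1}$. By Newton's formula, $\hat H$ is a nonnegative combination of products of two polynomials $\prod_{i\le r}(t-x_i)$ with $r\le d+1$. Apply the Cohn--Kumar theorem to a measure whose Jacobi matrix extends $J$. It shows that these polynomials are nonnegative combinations of $p_0,\dots,p_d,Z$, all of which are $\succeq0$. Hence $\hat H\succeq0$.

Let $u(t)$ be the divided difference of $\tilde h$ at $t$ and the zeros of $g$. Then $(H-\hat H)/g$ is the tangent line of $u$ at $s$ minus its secant line through $a$ and $b$. That is,
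\[
 H-\hat H=u[a,b,s]\,\bigl((t-a)(t-b)-(t-s)^2\bigr)g+(s-a)(s-b)\,u[a,b,s,s]\,(t-s)g.
\]
Multiplied by $(1+t)^\eps$, the right side is a nonnegative combination of $f^*$ and $f$. Thus $(1+t)^\eps H\succeq0$.

Put $H_h=H$ if $\eps=0$, and $H_h=h(-1)+(1+t)H$ if $\eps=1$. Then $H_h\succeq0$, and $H_h$ is the Hermite interpolant of $h$ at the zeros of $(t-s)f$. The remainder $h-H_h$ is a nonnegative function times $(t-s)f$, so it is nonnegative outside $(a,b)$. Now apply~\eqref{LP2} and~\eqref{quad} to $H_h$, and use $N\rho_1=1$.
\end{proof}

\begin{remark}
Even where~\eqref{W} fails, Theorem~\ref{thm:energy} replaces the conditions (NO1)--(NO4) and (ENO1)--(ENO4) of~\cite{BCDG}, for admissible triples, by the positive definiteness of two polynomials. The restriction $a\le0$ is not needed.
\end{remark}

\section{Three examples}

\subsection{The closed formula}

Take $n=23$, $k=1$, $\eps=0$, and $(a,b,s)=(-1/2,-1/5,2/5)$, as in~\cite[Section 9.2]{BCDG}. Levenshtein's function of degree $5$ has the values
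\[
 L(a)=\frac{12489}{13},\qquad L(b)=552,\qquad L(s)=-\frac{4209}2.
\]
The right side of~\eqref{cross} is $5/6$. Solving for $N$ gives $11178$, the sharp value found in~\cite[Theorem 5.3]{BCD}.

\subsection{Parameters for which the Krein condition fails}

By~\eqref{rec},
\begin{equation}\label{trace}
 \operatorname{tr}J=\xi-\gamma-(1-\eps)\frac{d+1}{2d+n}.
\end{equation}
Fix $n$, let $\eps=0$, and take $k$ so large that $p_{d+1}$ has a zero $y\in(1/2,t_{d+1})$. In Remark~\ref{rem:converse} take $\gamma=0$, $\xi=y$, and $\eta\to0$. Two consecutive eigenvalues $a<b$ tend to $y$, while $s\to t_{d+1}$. So~\eqref{W} holds for small $\eta$, and Theorem~\ref{thm:main} applies.

By~\eqref{trace}, however, the zeros of $Q$ have positive sum, so the coefficient of $P_{d+1}$ in $Q$ is negative. The case $i=0$ of the Krein condition~\cite[Definition 6.3]{BCDG} says precisely that $Q\succeq0$, so that condition fails. The requirement $a\le0$ of the energy theorem in~\cite{BCDG} fails too.

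\subsection{Admissibility alone does not suffice}\label{ex:fail}

Fix $n$ and $\eps$, and let $k$ be large. Take $\gamma=0$, take $\xi$ slightly less than $t_{d+1}$, and let $\eta$ be small. The eigenvalues of $J$ are then close to $\xi$ and to the zeros of $p_{d+1}$. Let $a<b$ be consecutive eigenvalues near $-1/4$, and let $s$ be the largest eigenvalue.

This triple is admissible by Remark~\ref{rem:converse}, and all weights in~\eqref{quad} are positive. For the nodes in $(-1,1)$, positivity comes from the Gauss quadrature of $J$. For the endpoint nodes, it follows by continuity from the Radau or Lobatto rule at $\eta=0$.

By~\eqref{trace}, the sum of the zeros of $f$ is
\[
 2\operatorname{tr}J-a-b-s-\eps\ge2\xi-s-1-a-b,
\]
and the right side is close to $1/2$. Hence $f_{m-1}<0$. So the positivity in Theorem~\ref{thm:main} needs some condition beyond admissibility, and the factor $1-K_\theta/\sqrt k$ in Corollary~\ref{cor:bulk} cannot in general be replaced by $1$. We do not know whether $k^{-1/2}$ is the right order of the loss.

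\begin{thebibliography}{99}

\bibitem{BCD} P. G. Boyvalenkov, D. D. Cherkashin, P. D. Dragnev, Universal optimality of $T$-avoiding spherical codes and designs, arXiv:2501.13906.

\bibitem{BCDG} P. G. Boyvalenkov, D. D. Cherkashin, P. D. Dragnev, P. J. Grabner, Levenshtein-type bounds for $(a,b)$-avoiding spherical codes, arXiv:2611.08709.

\bibitem{BDS} P. Boyvalenkov, D. Danev, M. Stoyanova, Refinements of Levenshtein bounds in $q$-ary Hamming spaces, arXiv:1801.01982.

\bibitem{BDHSS16} P. Boyvalenkov, P. Dragnev, D. Hardin, E. Saff, M. Stoyanova, Universal lower bounds for potential energy of spherical codes, \emph{Constr. Approx.} 44 (2016), 385--415.

\bibitem{BDHSS19} P. Boyvalenkov, P. Dragnev, D. Hardin, E. Saff, M. Stoyanova, On spherical codes with inner products in a prescribed interval, \emph{Des. Codes Cryptogr.} 87 (2019), 299--315.

\bibitem{CK} H. Cohn, A. Kumar, Universally optimal distribution of points on spheres, \emph{J. Amer. Math. Soc.} 20 (2007), 99--148.

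\bibitem{DGS} P. Delsarte, J.-M. Goethals, J. J. Seidel, Spherical codes and designs, \emph{Geom. Dedicata} 6 (1977), 363--388.

\bibitem{EMN} T. Erd\'elyi, A. P. Magnus, P. Nevai, Generalized Jacobi weights, Christoffel functions, and Jacobi polynomials, \emph{SIAM J. Math. Anal.} 25 (1994), 602--614.

\bibitem{Lev98} V. I. Levenshtein, Universal bounds for codes and designs, in \emph{Handbook of Coding Theory}, Elsevier, 1998, 499--648.

\bibitem{DLMF} \emph{NIST Digital Library of Mathematical Functions}, Chapter 18.

\bibitem{Peh} F. Peherstorfer, Characterization of positive quadrature formulas, \emph{SIAM J. Math. Anal.} 12 (1981), 935--942.

\bibitem{Sal} A. Salmon, The rate of the Delsarte bound for binary codes and spheres, arXiv:2610.21263.

\bibitem{Xu} Y. Xu, A characterization of positive quadrature formulae, \emph{Math. Comp.} 62 (1994), 703--718.

\bibitem{Y1992} V. A. Yudin, Minimum potential energy of a point system of charges, \emph{Diskret. Mat.} 4 (1992), 115--121.

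\end{thebibliography}

\end{document}
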